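# Copula Active Subspaces: A Leave-One-Out Proof of the KL Divergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula active subspace method of Chen and van Leeuwen rests on one theorem: the KL divergence from a noise law to its rank-$r$ reduction is at most half the trace of the copula score covariance over the discarded directions. Their proof invokes certified dimension reduction, and through it the Gaussian logarithmic Sobolev inequality. We give a direct proof that assumes neither. The discarded coordinates are written as a normalized sum of $m$ independent Gaussian vectors and compared with the normalized sums that omit one term. The inequality $\log t\le t-1$, the trapezoid rule for the exponential, and one application of dominated convergence then give the bound with its sharp constant. The proof uses no semigroup, integration by parts, transport map, central limit theorem, or approximation of the density. One of the two growth hypotheses of the original theorem is not needed.

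## 1. Introduction

The likelihood of a Bayesian inference problem with additive noise is determined by the noise density $\pi_n$ on $\mathbb R^d$. When that density is replaced by a model, the KL divergence of the model controls the average error of the posterior [6, (1.1)]. Chen and van Leeuwen [6] construct such models by transforming each marginal to a standard Gaussian and retaining the dependence along $r$ directions only. Their main theorem [6, Thm. 2.2] bounds the error of this reduction. It determines their choice of directions and underlies the subspace error analysis of [7].

The proof in [6] specializes a result of Zahm, Cui, Law, Spantini and Marzouk [14, Cor. 2.10], which applies the logarithmic Sobolev inequality of Gross [9] to conditional laws. All of the difficulty lies in that inequality. A simpler proof of the theorem therefore cannot quote it, and has to be compared with its simplest proof.

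**Related work.** Gross derived his inequality from a two-point inequality, tensorization, and the central limit theorem; see [3] for a variant. Other proofs use the Ornstein–Uhlenbeck semigroup [2], stochastic calculus [5], the Prékopa–Leindler inequality [4], or optimal transport [8]. Ledoux [12, §3] counts at least fifteen proofs besides that of Gross and reports that Gross regarded the semigroup proof as the simplest. We take that proof as the benchmark.

The closest earlier arguments are the proof of Gross, from which we take the splitting into many small summands, and the entropy method of Ledoux [11] and Massart [13]. Step 1 below is a conditional form of their tensorization inequality [12, Prop. 1 and (11)]. We prove it by a version of the telescoping argument attributed in [12] to Kwapień. The symmetrization in Step 2 is also standard in that method. Normalized leave-one-out sums appear in the work of Artstein, Ball, Barthe and Naor on monotonicity of entropy [1], and entropy contraction between partial sums was studied by Kamath and Nair [10]. What we add is the use of normalized Gaussian leave-one-out sums as the comparison points in the tensorization inequality. We have not found the resulting proof in the literature.

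**Contributions.**

1. *A self-contained proof.* The bound follows from two scalar inequalities and one limit, in every dimension and for every rank at once.
2. *Fewer hypotheses.* The proof works directly with the given density and does not use the pointwise density bound (T1) of [6].

Section 2 states and proves the theorem. Section 3 compares the proof with earlier ones, and Section 4 describes its scope.

## 2. Copula dimension reduction

We follow the notation of [6]. Let $\gamma_k$ be the standard Gaussian density on $\mathbb R^k$ and $\Phi$ the standard Gaussian distribution function. Let $\pi_n$ have marginal densities $\pi_i$ with distribution functions $F_i$. The rank transform $\mathcal Z(x)_i:=\Phi^{-1}(F_i(x_i))$ carries $\pi_n$ to a law $\pi_Z$ with standard Gaussian marginals. In particular, $\pi_Z$ has moments of every order. In terms of the copula density $c^Z:=\pi_Z/\gamma_d$,

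$$
\pi_n(x)=c^Z(\mathcal Z(x))\prod_{i=1}^d\pi_i(x_i). \tag{2.1}
$$

The log-copula, the copula score, and the score covariance are

$$
\mathcal L:=\log c^Z,\qquad \mathcal S:=\nabla\mathcal L,\qquad C:=\mathbb E_{\pi_Z}[\mathcal S\mathcal S^\top].
$$

**Assumption 2.1 (Regularity).** The density $c^Z$ is strictly positive, $\mathcal L$ is continuously differentiable, and $\|\nabla\mathcal L(z)\|\le\alpha'+\beta'\|z\|^q$ for some $\alpha',\beta'\ge0$ and $q\in\mathbb N$.

This is Assumption 2.1 of [6] with its condition (T1) removed. It makes $C$ finite. It also makes $C$ equal to the covariance of $\mathcal S$. Indeed, $\pi_Z$ and $\nabla\pi_Z=(\mathcal S-z)\pi_Z$ are both integrable, so $\int\nabla\pi_Z=0$ and $\mathbb E_{\pi_Z}[\mathcal S]=\mathbb E_{\pi_Z}[Z]=0$.

### 2.1. The reduced model

Let $V_r\in\mathbb R^{d\times r}$ have orthonormal columns, and complete it to an orthogonal matrix $[V_r\ V_\perp]$. We write points as $z=(u,w)$, where $u=V_r^\top z$ and $w=V_\perp^\top z$, so that $\gamma_d(z)=\gamma_r(u)\gamma_{d-r}(w)$. For $Z=(U,W)\sim\pi_Z$, the density of $U$ relative to $\gamma_r$ is

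$$
c_r^U(u)=\int c^Z(u,w)\,\gamma_{d-r}(w)\,dw,
$$

and the reduced model is

$$
\pi_n(x;V_r):=c_r^U\bigl(V_r^\top\mathcal Z(x)\bigr)\prod_{i=1}^d\pi_i(x_i). \tag{2.2}
$$

The marginal factors cancel in the ratio of (2.1) to (2.2). The divergence to be bounded is therefore

$$
D:=\mathcal D_{\rm KL}\bigl(\pi_n\,\|\,\pi_n(\cdot\,;V_r)\bigr)=\int c^Z(z)\log\frac{c^Z(z)}{c_r^U(u)}\,\gamma_d(z)\,dz. \tag{2.3}
$$

### 2.2. KL divergence bound and optimal subspace

**Theorem 2.2 (KL divergence bound; [6, Thm. 2.2]).** *Under Assumption 2.1, every $V_r\in\mathbb R^{d\times r}$ with orthonormal columns satisfies*

$$
\mathcal D_{\rm KL}\bigl(\pi_n\,\|\,\pi_n(\cdot\,;V_r)\bigr)\le\tfrac12\operatorname{Tr}\bigl((I-V_rV_r^\top)C\bigr). \tag{2.4}
$$

*Proof.* Fix $m\ge2$. Take independent vectors $X_0\sim\gamma_r$ and $X_1,\dots,X_m\sim\gamma_{d-r}$, and for $1\le k\le m$ set

$$
Y:=\Bigl(X_0,\ \frac{X_1+\dots+X_m}{\sqrt m}\Bigr),\qquad
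Y_k:=\Bigl(X_0,\ \frac{X_1+\dots+X_m-X_k}{\sqrt{m-1}}\Bigr).
$$

Each of these has law $\gamma_d$, so $f:=c^Z(Y)$ and $f_k:=c^Z(Y_k)$ are positive with mean one. For positive integrable $a$ and $b$, the expectation of $a\log(a/b)$ exists in $(-\infty,\infty]$, because $a\log(a/b)\ge a-b$. Steps 1 and 2 need no other integrability.

*Step 1: leave one out.* Let $M_k:=\mathbb E[f\mid X_0,\dots,X_k]$. Then $M_0=c_r^U(X_0)$ and $M_m=f$, so $D=\mathbb E[f\log(M_m/M_0)]$ by (2.3).

Put $T_k:=f_kM_k/M_{k-1}$. Neither $f_k$ nor $M_{k-1}$ depends on $X_k$, and integrating $M_k$ over $X_k$ gives $M_{k-1}$. Hence $\mathbb E[T_k]=\mathbb E[f_k]=1$. The inequality $\log t\le t-1$ at $t=T_k/f$ reads

$$
f\log\frac{M_k}{M_{k-1}}\le f\log\frac f{f_k}+T_k-f.
$$

Sum over $k$ and then take expectations. The left side telescopes, each $T_k-f$ has mean zero, and the pairs $(f,f_k)$ all have the same law. Thus

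$$
D\le m\,\mathbb E\Bigl[f\log\frac f{f_m}\Bigr]. \tag{2.5}
$$

*Step 2: symmetrize.* The second blocks of $Y$ and $Y_m$ are centered, jointly Gaussian, and independent of $X_0$. Each has covariance $I$, and their cross-covariance is $\rho I$ with $\rho:=\sqrt{1-1/m}$. So $(f,f_m)$ and $(f_m,f)$ have the same law.

The trapezoid rule for the convex function $e^t$ gives $(e^a-e^b)(a-b)\le\frac12(e^a+e^b)(a-b)^2$ for all real $a,b$. Therefore

$$
2\,\mathbb E\Bigl[f\log\frac f{f_m}\Bigr]
=\mathbb E\Bigl[(f-f_m)\log\frac f{f_m}\Bigr]
\le\mathbb E\Bigl[\frac{f+f_m}2\log^2\frac f{f_m}\Bigr]
=\mathbb E\Bigl[f_m\log^2\frac f{f_m}\Bigr]. \tag{2.6}
$$

*Step 3: let $m\to\infty$.* The second block of $Y$ is $\rho$ times that of $Y_m$ plus $X_m/\sqrt m$, and $X_m$ is independent of $Y_m$. Weighting by $f_m$ changes the law of $Y_m$ to $\pi_Z$. So, with $Z=(U,W)\sim\pi_Z$ and an independent $G\sim\gamma_{d-r}$, (2.5) and (2.6) give

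$$
D\le\tfrac12\,\mathbb E[\Delta_m^2],\qquad
\Delta_m:=\sqrt m\,\Bigl[\mathcal L\Bigl(U,\rho W+\frac G{\sqrt m}\Bigr)-\mathcal L(U,W)\Bigr]. \tag{2.7}
$$

Let $R:=\|Z\|+\|G\|$ and $\varepsilon_m:=\sqrt m\,(1-\rho)=\sqrt m-\sqrt{m-1}$, which lies in $(0,1)$ and tends to zero. By the mean value theorem,

$$
\Delta_m=\nabla_w\mathcal L(\zeta_m)\cdot(G-\varepsilon_mW)
\quad\text{for some $\zeta_m$ with }\|\zeta_m-Z\|\le R/\sqrt m .
$$

Hence $\Delta_m\to\nabla_w\mathcal L(Z)\cdot G$ pointwise, and $|\Delta_m|\le R\,(\alpha'+\beta'(2R)^q)$. Since $R$ has moments of every order, dominated convergence yields

$$
2D\le\mathbb E\bigl[(\nabla_w\mathcal L(Z)\cdot G)^2\bigr]
=\mathbb E\bigl[\|V_\perp^\top\mathcal S(Z)\|^2\bigr]
=\operatorname{Tr}\bigl((I-V_rV_r^\top)C\bigr).\qquad\square
$$

The choice of subspace follows as in [6, 14].

**Corollary 2.3 (Bound-optimal subspace).** *Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The right side of (2.4) is smallest at $V_r=[v_1\cdots v_r]$, where it equals $\frac12\sum_{i>r}\lambda_i$.*

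*Proof.* The trace equals $\sum_i\lambda_ia_i$, where the weights $a_i:=\|V_\perp^\top v_i\|^2$ lie in $[0,1]$ and sum to $d-r$. Such a sum is smallest when the $d-r$ smallest eigenvalues receive weight one, as they do for the stated $V_r$. $\square$

**Remark 2.4 (The constant).** The factor $\frac12$ cannot be lowered. For the bivariate Gaussian copula with correlation $s$ and $V_1=e_1$, the divergence is $-\frac12\log(1-s^2)$ and the trace is $s^2/(1-s^2)$. Their ratio tends to $\frac12$ as $s\to0$.

**Remark 2.5 (The inequality of Gross as a consequence).** The Gaussian marginals of $\pi_Z$ entered Steps 1–3 only through the moments of $R$. Those steps therefore apply, with $r=0$, to a density proportional to $(g^2+\delta)\gamma_d$, where $g\in C_c^1(\mathbb R^d)$, $\int g^2\gamma_d=1$ and $\delta>0$. Letting $\delta\to0$ gives the Gaussian logarithmic Sobolev inequality

$$
\int g^2\log(g^2)\,\gamma_d\le2\int\|\nabla g\|^2\,\gamma_d .
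$$

## 3. Comparison with earlier proofs

**The semigroup proof.** A proof of Theorem 2.2 along the lines of [2] and [12, §3] has the following parts.

1. Define the Ornstein–Uhlenbeck semigroup $P_t$, and verify its invariance and its evolution equation.
2. For a density $h$ bounded above and away from zero, differentiate the entropy of $P_th$ under the integral and identify its limits at $t=0$ and $t=\infty$.
3. Integrate by parts to express the derivative as a Fisher information.
4. Commute the gradient with $P_t$, apply the Cauchy–Schwarz inequality, and integrate in time.
5. Remove the bounds on $h$ by approximation.
6. Apply the result to each conditional law of $W$ given $U$, and average.

Part 5, or further estimates in parts 2 and 3, is needed even in the simplest examples. A Gaussian copula density with nonzero correlation is neither bounded above nor bounded away from zero.

In Section 2, a finite telescoping sum takes the place of the evolution equation. No integral is differentiated, no second derivative appears, and the density is never modified. Conditioning costs only the extra variable $X_0$. Everything through (2.7) holds for any positive measurable $c^Z$, and regularity is used once, to pass to the limit in a difference quotient of $\mathcal L$.

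**The central limit proof.** The proof of Gross also uses tensorization and a first-order expansion. It needs in addition the sharp two-point logarithmic Sobolev inequality, the central limit theorem, and an extension from test functions to the given density. With Gaussian summands, the left side of (2.5) is exactly $D$ for every $m$. The trapezoid rule is then the only scalar estimate needed after tensorization.

**The role of the normalization.** Dividing by $\sqrt{m-1}$ gives $Y_k$ the same law as $Y$. This cancels the terms $T_k-f$ in Step 1 and permits the exchange in Step 2. As a result, (2.7) involves only a squared increment of $\mathcal L$, which polynomial growth controls.

Deleting $X_k$ without rescaling would leave the exponential of an increment. Resampling $X_k$, as in [12, (10)], would preserve the law but give correlation $1-1/m$ in place of $\sqrt{1-1/m}$, and the same steps would then lose a factor of two.

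## 4. Limitations

The argument depends on the stability of the Gaussian law under normalized sums. It proves the theorem of [6] in full, but it does not cover the non-Gaussian reference measures of [14], and the semigroup method remains the more general tool. Like the original theorem, the bound concerns the exact matrix $C$ and does not address its estimation from samples.

## 5. Conclusion

The KL divergence bound behind copula active subspaces follows from comparing a normalized Gaussian sum with its leave-one-out versions. Two scalar inequalities give the derivative-free estimate (2.7) for every $m\ge2$. Its limit is the trace bound with the sharp constant $\frac12$.
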